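\documentclass[12pt]{amsart}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\T}{^{\,T}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cvgp}{\overset{p}{\longrightarrow}}
\newcommand{\cvgd}{\overset{d}{\longrightarrow}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\numberwithin{equation}{section}

\begin{document}

\title[Testing for the extent of instability: a short proof]{A short proof of the limit theorem behind the test for the extent of instability}
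\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Badreau and Pro\"ia proposed a test of $\alpha=\alpha_0$ for an autoregressive process of order $p$ whose companion matrix has spectral radius $1-c/n^{\alpha}$, with $0<\alpha<1$. Their main theorem says that the test statistic has a chi-square limit under the null and diverges when $\alpha/2<\alpha_0<\alpha$. We give a short and self-contained proof. An exact identity expresses the statistic, for all $\alpha_0$ at once, through a single regression, and that regression is handled by a geometric series and a scalar martingale central limit theorem. The argument covers both signs of the unit root together. It needs neither distinct eigenvalues nor moments beyond the second, and it gives divergence for every $\alpha_0\neq\alpha$. We also make three necessary corrections to the printed statement.
\end{abstract}

\maketitle

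\begin{center}
\textbf{Keywords}: Autoregression, Near-unit root, Least squares, Martingale arrays.\\
\textbf{Mathematics Subject Classification}: 62M10 - 62F05 - 62F12 - 60G42.
\end{center}

\section{Introduction and Motivation}
\label{SecIntro}

This note concerns a quantitative form of the unit root problem. The tests that descend from \citet{DickeyFuller79} decide whether an autoregressive polynomial vanishes at 1. They rest on a dichotomy which is well understood since \citet{LaiWei83} and \citet{ChanWei88}: least squares is consistent with or without a unit root, but its rate and its limit law are not the same. To describe the transition, one lets the coefficients move with the sample size,
\begin{equation}
\label{Model}
\forall\, n\geq 1,\ \forall\, 1\leq k\leq n, \qquad X_{n,k}=\sum_{i=1}^{p}\theta_{n,i}\,X_{n,k-i}+\veps_k .
\end{equation}
For $p=1$, \citet{ChanWei87} and \citet{Phillips87} treated a root at distance of order $1/n$ from unity. At distance $c/n^{\alpha}$ with $0<\alpha<1$, \citet{GiraitisPhillips06} and \citet{PhillipsMagdalinos07} found a Gaussian limit at rate $n^{(1+\alpha)/2}$, the former with second moments only, and \citet{Phillips23} developed inference on the localizing rate itself. For general $p$, see \citet{Park03} and above all \citet{BP23a}, who obtain consistency and asymptotic normality by diagonalizing the companion matrix. \citet{HolbergDitlevsen23} give a uniform theory for vector autoregressions. It assumes a noise covariance of full rank and no root near $-1$, so it does not apply directly to the companion form of \eqref{Model}.

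\smallskip

In this setting \citet{BP23b} built a test of $\cH_0:\alpha=\alpha_0$. The series is quasi-differenced with the root that $\cH_0$ prescribes, and the statistic is read from the resulting regression. Their proof imports from \citet{BP23a} the diagonalization, two limit theorems for the empirical covariance and the consistency of least squares. It then finds the limit of a second covariance matrix, controls its perturbation when $\alpha_0\neq\alpha$, proves a vector central limit theorem and analyzes the bias under the alternative. The perturbation step is what requires $\alpha_0>\alpha/2$. A last section adapts the steps to a negative root. We know of no other proof.

\smallskip

We show that two lemmas are enough. The first is algebraic. Changing $\alpha_0$ only changes the basis of the regressors, so the coefficient used by the test is an explicit function of one least-squares fit that does not involve $\alpha_0$. Hence the alternative needs no stochastic analysis of its own. The second lemma studies that fit in real coordinates where the process splits into an exact AR$(1)$ and a stable part. No eigenbasis is needed, and a central limit theorem is needed for one coordinate only.

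The ingredients are classical, and our contribution is their combination. The first lemma extends the familiar fact that the level coefficient of a Dickey--Fuller regression is the sum of the autoregressive coefficients. At $\alpha_0=\alpha$ it produces the linear form studied in \citet[Thm.~2.4]{BP23a}. Splitting a process by factoring its polynomial is the method of \citet{LaiWei83} and \citet{ChanWei88}, and our stable component is the one used by \citet{Park03} and \citet{BP23b}. The Lyapunov equation for the empirical covariance appears in \citet[Lem.~3.7]{BP23a}, and in scalar form in \citet{PhillipsMagdalinos07}. Whatever we need from these works is proved below.

Section~\ref{SecTest} states the results and compares them with the original ones, Section~\ref{SecConclu} is a brief conclusion, and Section~\ref{SecProofs} contains the proofs.

\section{The (Quasi-)Unit Root Test Revisited}
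\label{SecTest}

In \eqref{Model}, write $\theta_n=(\theta_{n,1},\ldots,\theta_{n,p})\T$ and $\Phi_{n,k}=(X_{n,k},\ldots,X_{n,k-p+1})\T$. Let $A_n$ be the companion matrix, with first row $\theta_n\T$, ones on the subdiagonal and zeros elsewhere. As in \citet{BP23a}, the white noise $(\veps_k)$ is i.i.d., centered, of variance $0<\sigma^2<+\infty$, and independent of $\Phi_{n,0}$ (see Remark~\ref{RemMart} for martingale differences). Eigenvalues are listed with multiplicity, by decreasing modulus. We work under four hypotheses.

\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} \textit{Limit matrix}. The sequence $(A_n)$ has a limit $A$, with eigenvalues $\lambda_1,\ldots,\lambda_p$.
\item\label{A2} \textit{Single unit root}. We have $\lambda_1=\pm1$ and $|\lambda_j|<1$ for $j\geq2$.
\item\label{A3} \textit{Rate}. The spectral radius of $A_n$ is $1-c\,n^{-\alpha}$, where $c>0$ and $0<\alpha<1$.
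\item\label{A4} \textit{Initial value}. We have $\|\Phi_{n,0}\|=o_p(\sqrt n)$.
\end{enumerate}

\subsection{The statistic and its limit behavior}

The constants $c$ and $\lambda_1$ are known. For a test value $0<\alpha_0<1$, put $r=r_n(\alpha_0)=\lambda_1(1-c\,n^{-\alpha_0})$ and, for $0\leq k\leq n$,
\begin{equation*}
\Psi_{n,k}(\alpha_0)=\big(X_{n,k},\ X_{n,k}-rX_{n,k-1},\ \ldots,\ X_{n,k-p+2}-rX_{n,k-p+1}\big)\T\in\dR^p .
\end{equation*}
Let $\wh\theta_n$ and $\wh\vartheta_n(\alpha_0)$ be the least-squares coefficients of $X_{n,k}$ on $\Phi_{n,k-1}$ and on $\Psi_{n,k-1}(\alpha_0)$ respectively, over $1\leq k\leq n$. Denote by $\wh v_n(\alpha_0)$ the first coordinate of $\wh\vartheta_n(\alpha_0)$, and by $\wh\lambda_{n,j}$ the eigenvalues of the companion matrix $\wh A_n$ of $\wh\theta_n$. Define
\begin{equation}
\label{DefPi}
\pi_{11}=\prod_{j=2}^p\frac{1}{1-\lambda_1\lambda_j},\qquad \wh\pi_n=\prod_{j=2}^p\frac{1}{1-\lambda_1\wh\lambda_{n,j}},
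\end{equation}
and then
\begin{equation*}
\wh\alpha_n(\alpha_0)=\frac{\ln c-\ln\big(1-\lambda_1\wh v_n(\alpha_0)\big)}{\ln n},\qquad
Z_n^2(\alpha_0)=\frac{c\,\wh\pi_n^{\,2}}{2}\,(\ln n)^2\,n^{1-\alpha_0}\big(\wh\alpha_n(\alpha_0)-\alpha_0\big)^2 .
\end{equation*}
If these formulas do not define real numbers, $Z_n^2(\alpha_0)$ is taken to be $+\infty$. The next two statements correspond to Theorems 2.2 and 2.3 of \citet{BP23b}.

\begin{thm}
\label{ThmNorm}
Under \ref{A1}--\ref{A4},
\begin{equation*}
(\ln n)\sqrt{n^{1-\alpha}}\,\big(\wh\alpha_n(\alpha)-\alpha\big)\cvgd\cN\big(0,\,2\,c^{-1}\pi_{11}^{-2}\big).
\end{equation*}
\end{thm}
\begin{proof}
See Section~\ref{SecProofNorm}.
\end{proof}

\begin{thm}
\label{ThmTest}
Under \ref{A1}--\ref{A4}, for any fixed $0<\alpha_0<1$,
\begin{equation*}
Z_n^2(\alpha_0)\cvgd\chi_1^2\quad\text{if }\alpha_0=\alpha,\qquad\qquad Z_n^2(\alpha_0)\cvgp+\infty\quad\text{if }\alpha_0\neq\alpha .
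\end{equation*}
Moreover, if $K\subset(0,1)$ is compact and $h_n>0$ satisfies $h_n(\ln n)\sqrt{n^{1-\alpha}}\to+\infty$, then
\begin{equation}
\label{Unif}
\inf\big\{Z_n^2(\alpha_0)\,:\,\alpha_0\in K,\ |\alpha_0-\alpha|\geq h_n\big\}\cvgp+\infty .
\end{equation}
\end{thm}
\begin{proof}
See Section~\ref{SecProofTest}.
\end{proof}

\subsection{Comparison with the original statement}
\label{SecCompare}

\citet{BP23b} also assume that the eigenvalues of $A$ are distinct and non-zero, that the noise has a moment of order $2+\nu$ and, for the divergence, that $\alpha/2<\alpha_0<\alpha$. None of this is needed here. On three other points their statement cannot be kept literally.

\begin{enumerate}[label=(\roman*)]
\item \textit{The infimum}. They print $\inf_{\alpha/2<\alpha_0<\alpha}Z_n^2(\alpha_0)\cvgp+\infty$, while their argument treats each fixed $\alpha_0$. That infimum is in fact bounded in probability, because $\alpha_0$ may approach $\alpha$. The valid uniform statement is \eqref{Unif}, and its condition on $h_n$ cannot be weakened.
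\item \textit{The initial value}. They ask only that $\Phi_{n,0}$ be square-integrable, but use this in the form \ref{A4}, through \citet[Lem.~3.8]{BP23a}. Any sequence bounded in $L^2$ satisfies \ref{A4}. With no restriction on the growth in $n$, the chi-square limit fails.
\item \textit{The constant}. They print $\lambda_1^{p-1}/\prod_{j\geq2}(1-\lambda_j)$ for $\pi_{11}$, and likewise for $\wh\pi_n$. This equals \eqref{DefPi} when $\lambda_1=1$ or $p=1$. Otherwise the right value is \eqref{DefPi}, which agrees with \citet[Eq.~(3.2)]{BP23a}.
\end{enumerate}
These claims are checked in Section~\ref{SecSharp}.

\section{Conclusion and Perspectives}
\label{SecConclu}

The null limit and the divergence both come from one formula, \eqref{Master} below. Since it holds for all test values, it also answers a question raised in the conclusion of \citet{BP23b}, where simulations suggested that the statistic might stabilize for $\alpha_0>\alpha$. It diverges there too, so the test is consistent on both sides. The divergence is slow: by \eqref{Log} and \eqref{Alt}, $Z_n^2(\alpha_0)$ is then equivalent in probability to $\frac c2\pi_{11}^2(\alpha_0-\alpha)^2(\ln n)^2n^{1-\alpha_0}$, which is about $0.5$ for $c=p=1$, $\alpha=0.8$, $\alpha_0=0.9$ and $n=1000$. We have not addressed an unknown $c$ or an order $p$ growing with $n$. Lemma~\ref{LemAlg} is a finite-sample identity and remains available in both problems.

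\section{Technical Developments}
\label{SecProofs}

We take $n$ large, drop it from most subscripts, and set $\delta=c\,n^{-\alpha}$, so that $\delta\to0$ and $n\delta\to+\infty$. By \ref{A1}, \ref{A2} and the continuity of eigenvalues, exactly one eigenvalue of $A_n$ is close to $\lambda_1$. It is real because $A_n$ is real, and it is dominant, so it equals $\lambda=\lambda_1(1-\delta)$. Thus
\begin{equation}
\label{Factor}
1-\sum_{i=1}^p\theta_{n,i}\,z^i=(1-\lambda z)\,B_n(z),\qquad B_n(z)=1-\sum_{i=1}^{p-1}\beta_{n,i}\,z^i,
\end{equation}
where the real polynomial $B_n$ converges coefficientwise to $B(z)=\prod_{j\geq2}(1-\lambda_jz)$. Put $b=B(\lambda_1)=1/\pi_{11}$. Since $B(0)=1$ and $B$ has no zero in $[-1,1]$, we have $b>0$. Filter the series by each of the two factors,
\begin{equation*}
U_k=X_k-\sum_{i=1}^{p-1}\beta_{n,i}\,X_{k-i},\qquad V_k=X_k-\lambda X_{k-1},
\end{equation*}
and, for $0\leq k\leq n$, let $W_k=(V_k,\ldots,V_{k-p+2})\T$ and $Y_k=(U_k,W_k\T)\T$. Then $Y_k=Q\,\Phi_k$ for a deterministic $p\times p$ matrix $Q$, bounded in $n$. By \eqref{Factor}, for $1\leq k\leq n$,
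\begin{equation}
\label{Split}
U_k=\lambda\,U_{k-1}+\veps_k\qquad\text{and}\qquad W_k=\bar A_nW_{k-1}+e\,\veps_k ,
\end{equation}
where $e=(1,0,\ldots,0)\T\in\dR^{p-1}$ and $\bar A_n$ is the companion matrix of $(\beta_{n,i})$. Its limit $\bar A$ has eigenvalues $\lambda_2,\ldots,\lambda_p$. When $p=1$, everything that involves $W$ is omitted. Finally, let
\begin{equation*}
G=\sum_{k=1}^nY_{k-1}Y_{k-1}\T,\qquad M_m=\sum_{k=1}^mY_{k-1}\,\veps_k,\qquad \gamma=(\gamma_0,\ldots,\gamma_{p-1})\T=G^{-1}M_n .
\end{equation*}
None of these quantities depends on $\alpha_0$.

\subsection{Known results}
\label{SecKnown}

We use the weak law of large numbers, Doob's $L^2$ maximal inequality, and the martingale central limit theorem in the following form \citep[Ch.~VIII, Thm.~1]{Pollard84}. For each $n$, let $(\xi_{n,k})_{1\leq k\leq n}$ be square-integrable martingale differences for a filtration $(\cF_{n,k})$. Suppose that, for a constant $s^2>0$ and every $\eta>0$,
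\begin{equation*}
\sum_{k=1}^n\dE\big[\xi_{n,k}^2\mid\cF_{n,k-1}\big]\cvgp s^2\qquad\text{and}\qquad\sum_{k=1}^n\dE\big[\xi_{n,k}^2\ind_{\{|\xi_{n,k}|>\eta\}}\mid\cF_{n,k-1}\big]\cvgp0 .
\end{equation*}
Then $\sum_k\xi_{n,k}\cvgd\cN(0,s^2)$. We apply it with $\cF_{n,k}=\sigma(\Phi_{n,0},\veps_1,\ldots,\veps_k)$.

\subsection{Technical lemmas}

\begin{lem}
\label{LemAlg}
If $G$ is invertible, then $\wh\theta_n=\theta_n+Q\T\gamma$ and, whenever $r=r_n(\alpha_0)\neq0$,
\begin{equation}
\label{Identity}
r-\wh v_n(\alpha_0)=(r-\lambda)\Big(B_n(1/r)-\sum_{i=1}^{p-1}\gamma_i\,r^{-i}\Big)-\gamma_0\,B_n(1/r).
\end{equation}
\end{lem}
\begin{proof}
Let $S=\sum_{k=1}^n\Phi_{k-1}\Phi_{k-1}\T$. As $G=QSQ\T$, both $Q$ and $S$ are invertible, and $\wh\theta_n-\theta_n=S^{-1}Q^{-1}M_n=Q\T\gamma$. Next, $\Psi_k(\alpha_0)=R\,\Phi_k$ with $R$ triangular of diagonal $(1,-r,\ldots,-r)$, so the normal equations give $\wh\theta_n=R\T\wh\vartheta_n(\alpha_0)$. Quasi-differencing annihilates the geometric vector $\ell=(1,r^{-1},\ldots,r^{1-p})\T$, that is, $R\ell=(1,0,\ldots,0)\T$. Hence
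\begin{equation*}
\wh v_n(\alpha_0)=(R\ell)\T\wh\vartheta_n(\alpha_0)=\ell\T\wh\theta_n=\ell\T\theta_n+(Q\ell)\T\gamma .
\end{equation*}
Now \eqref{Factor} at $z=1/r$ gives $\ell\T\theta_n=r-(r-\lambda)B_n(1/r)$. By the definition of $U$ and $V$, the coordinates of $Q\ell$ are $B_n(1/r)$ followed by $(r-\lambda)\,r^{-i}$ for $1\leq i\leq p-1$.
\end{proof}

\begin{lem}
\label{LemProb}
Under \ref{A1}--\ref{A4}, the matrix $G$ is invertible with probability tending to one,
\begin{equation*}
\gamma\cvgp0\qquad\text{and}\qquad\sqrt{\frac{n}{2\delta}}\;\gamma_0\cvgd\cN(0,1).
\end{equation*}
\end{lem}
\begin{proof}
By \ref{A4} there is a sequence $a_n=o(\sqrt n)$ with $\dP(\|\Phi_0\|>a_n)\to0$. Replacing $\Phi_0$ by $0$ on that event, we may assume $\dE\|Y_0\|^2=o(n)$. Since $\bar A$ has spectral radius less than 1, some operator norm of $\bar A$ is less than some $q<1$, and the same then holds for $\bar A_n$. So $\|\bar A_n^{\,j}\|\leq Cq^j$ for all $j\geq0$, with $C$ independent of $n$. Set $D=n^{-1/2}\diag(\sqrt{2\delta},I_{p-1})$.

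\smallskip
\textit{Second moments.} Solving \eqref{Split} gives, uniformly in $k$,
\begin{equation*}
\dE\,U_k^2\leq\lambda^{2k}\,\dE\,U_0^2+\sigma^2/\delta\qquad\text{and}\qquad\dE\|W_k\|^2\leq C^2q^{2k}\,\dE\|W_0\|^2+O(1).
\end{equation*}
Hence $\dE\|Y_n\|^2=o(n)$, and the sums of these bounds over $k<n$ are $O(n/\delta)$ and $O(n)$ respectively. By the orthogonality of martingale increments and Doob's inequality,
\begin{equation}
\label{BoundM}
DM_n=O_p(1)\qquad\text{and}\qquad\max_{m\leq n}\|M_m\|=O_p\big(\sqrt{n/\delta}\,\big)=o_p(n).
\end{equation}

\smallskip
\textit{The matrix $G$.} Write \eqref{Split} as $Y_k=FY_{k-1}+f\veps_k$, with $F=\diag(\lambda,\bar A_n)$ and $f=(1,e\T)\T$. Expanding $Y_kY_k\T$ and summing over $k$,
\begin{equation*}
G-FGF\T=ff\T\sum_{k=1}^n\veps_k^2+FM_nf\T+fM_n\T F\T+Y_0Y_0\T-Y_nY_n\T .
\end{equation*}
The last four terms are $o_p(n)$, so the right-hand side is $nH_n$ with $H_n\cvgp\sigma^2ff\T$. As $F^j\to0$ when $j\to+\infty$, iterating the equation yields
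\begin{equation*}
\frac Gn=\sum_{j\geq0}F^jH_n(F^j)\T,\qquad F^j=\diag(\lambda^j,\bar A_n^{\,j}).
\end{equation*}
The top-left entry of this series is $(H_n)_{11}/(1-\lambda^2)$, and $1-\lambda^2\sim2\delta$. In every other block, the $j$-th term is $O(q^j\|H_n\|)$. So the off-diagonal blocks are $O_p(1)$, and the bottom-right block tends in probability to $\sigma^2\Sigma$, where $\Sigma=\sum_{j\geq0}(\bar A^je)(\bar A^je)\T$. Therefore
\begin{equation}
\label{Gram}
DGD\cvgp\sigma^2\diag(1,\Sigma).
\end{equation}
The limit is invertible, because the matrix with columns $e,\bar Ae,\ldots,\bar A^{p-2}e$ is triangular with unit diagonal. Thus $G$ is invertible with probability tending to one and, by \eqref{BoundM},
\begin{equation}
\label{Gamma}
D^{-1}\gamma=(DGD)^{-1}DM_n=\sigma^{-2}\diag(1,\Sigma^{-1})\,DM_n+o_p(1).
\end{equation}
In particular $D^{-1}\gamma=O_p(1)$, so that $\gamma\cvgp0$.

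\smallskip
\textit{The first coordinate.} The first coordinate of $DM_n$ is $\sum_kw_k\veps_k$, with predictable weights $w_k=\sqrt{2\delta/n}\;U_{k-1}$, and $\sum_kw_k^2\cvgp\sigma^2$ by \eqref{Gram}. Summing $U_k^2-U_{k-1}^2\leq2\lambda U_{k-1}\veps_k+\veps_k^2$ gives
\begin{equation*}
\max_{m\leq n}U_m^2\leq U_0^2+2\max_{m\leq n}\|M_m\|+\sum_{k=1}^n\veps_k^2=O_p(n),
\end{equation*}
so $w^*=\max_k|w_k|=O_p(\sqrt\delta)\cvgp0$. The function $\tau(u)=\dE[\veps_1^2\ind_{\{|\veps_1|>u\}}]$ decreases to $0$, and the Lindeberg sum is at most $\tau(\eta/w^*)\sum_kw_k^2\cvgp0$. Hence $\sum_kw_k\veps_k\cvgd\cN(0,\sigma^4)$, and the first line of \eqref{Gamma} is the remaining claim.
\end{proof}

\begin{rem}
\label{RemMart}
The same proof works for martingale differences with respect to $(\cF_{n,k})$ that have conditional variance $\sigma^2$ and bounded conditional moments of order $2+\nu$. The law of large numbers for $(\veps_k^2)$ still holds, and $\tau(u)$ is replaced by a multiple of $u^{-\nu}$.
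\end{rem}

\subsection{Proof of Theorem \ref{ThmNorm}}
\label{SecProofNorm}

For any test value $\alpha_0$, put $\delta_0=c\,n^{-\alpha_0}$ and $x=\lambda_1(r-\wh v_n(\alpha_0))/\delta_0$, so that $1-\lambda_1\wh v_n(\alpha_0)=\delta_0(1+x)$. When $x>-1$, the definitions become
\begin{equation}
\label{Log}
(\ln n)\big(\wh\alpha_n(\alpha_0)-\alpha_0\big)=-\ln(1+x)\qquad\text{and}\qquad Z_n^2(\alpha_0)=\frac{\wh\pi_n^{\,2}}{2}\,n\delta_0\ln^2(1+x).
\end{equation}
We have $\lambda_1(r-\lambda)=\delta-\delta_0$, $r\to\lambda_1$ and $\gamma\cvgp0$. So \eqref{Identity} reads
\begin{equation}
\label{Master}
x=\Big(\frac{\delta}{\delta_0}-1\Big)\big(b+o_p(1)\big)-\frac{\lambda_1\gamma_0}{\delta_0}\,\big(b+o(1)\big).
\end{equation}
Both remainders are uniform over $\alpha_0$ in any compact $K\subset(0,1)$, because $r\to\lambda_1$ uniformly on $K$ and $\gamma$ does not depend on $\alpha_0$.

At $\alpha_0=\alpha$ the first term vanishes, and Lemma~\ref{LemProb} gives $\sqrt{n\delta/2}\;x\cvgd\cN(0,b^2)$. In particular $x\cvgp0$, whence
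\begin{equation}
\label{Null}
\sqrt{n\delta/2}\,\ln(1+x)\cvgd\cN(0,b^2).
\end{equation}
By \eqref{Log}, and since $n\delta=c\,n^{1-\alpha}$ and $b=1/\pi_{11}$, this is the theorem. \qed

\subsection{Proof of Theorem \ref{ThmTest}}
\label{SecProofTest}

The two lemmas give $\wh\theta_n-\theta_n=Q\T\gamma\cvgp0$, so $\wh A_n\cvgp A$. By \ref{A2} and the continuity of eigenvalues, $\wh\pi_n$ is real with probability tending to one, and $\wh\pi_n\cvgp1/b$. The chi-square limit now follows from \eqref{Log} and \eqref{Null}.

For the divergence, use $|\ln(1+x)|\geq\frac12\min(|x|,1)$ in \eqref{Log} to get
\begin{equation}
\label{Lower}
Z_n^2(\alpha_0)\geq\frac{\wh\pi_n^{\,2}}{8}\,\min\big(n\delta_0\,x^2,\ n\delta_0\big).
\end{equation}
By convention this also holds when $x\leq-1$. For fixed $\alpha_0<\alpha$, we have $\delta/\delta_0\to0$ and $\gamma_0=o_p(\delta)$, so $x\cvgp-b\neq0$ by \eqref{Master}. Since $n\delta_0\to+\infty$, the statistic diverges. This already covers the alternatives of \citet{BP23b}.

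It remains to prove \eqref{Unif}, which includes every fixed $\alpha_0\neq\alpha$. The estimates below are uniform over the set in \eqref{Unif}. Write $\delta/\delta_0=\exp(u)$ with $u=(\alpha_0-\alpha)\ln n$. The condition on $h_n$ says that $\sqrt{n\delta}\,|u|\to+\infty$. Since $|\delta-\delta_0|=\delta\,|1-\exp(-u)|\geq\frac\delta2\min(|u|,1)$ and $\gamma_0=O_p(\delta/\sqrt{n\delta})$, we get $\gamma_0/(\delta-\delta_0)=o_p(1)$. Thus \eqref{Master} reduces to
\begin{equation}
\label{Alt}
x=\big(\exp(u)-1\big)\big(b+o_p(1)\big),
\end{equation}
and
\begin{equation*}
n\delta_0\,x^2=4\,n\delta\sinh^2(u/2)\,\big(b+o_p(1)\big)^2\geq n\delta\,u^2\big(b+o_p(1)\big)^2\cvgp+\infty .
\end{equation*}
Also $n\delta_0\geq c\,n^{1-\max K}\to+\infty$, so \eqref{Lower} gives \eqref{Unif}. \qed

\subsection{The three corrections}
\label{SecSharp}

This section justifies Section~\ref{SecCompare} and is not used in the proofs above.

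\smallskip
(i) Suppose that $h_n(\ln n)\sqrt{n^{1-\alpha}}$ stays bounded along a subsequence, and take $\alpha_0=\alpha-h_n$. Along that subsequence $\delta/\delta_0-1=O(1/\sqrt{n\delta})$. So $x=O_p(1/\sqrt{n\delta})$ by \eqref{Master}, and $Z_n^2(\alpha-h_n)=O_p(1)$ by \eqref{Log}. The condition on $h_n$ is therefore necessary as soon as $K$ is a neighborhood of $\alpha$. The choice $h_n=1/n$ shows that $\inf_{\alpha/2<\alpha_0<\alpha}Z_n^2(\alpha_0)=O_p(1)$.

\smallskip
(ii) Take $p=1$ and $X_{n,0}=n^2$, which is square-integrable for each $n$. Then $G\geq n^4$ and $\dE M_n^2=O(n^4/\delta)$, so $\sqrt{n/\delta}\;\gamma_0=O_p(n^{-3/2}/\delta)\cvgp0$. At $\alpha_0=\alpha$ we have $x=-\lambda_1\gamma_0/\delta$, hence $Z_n^2(\alpha)\cvgp0$.

\smallskip
(iii) Let $\lambda_1=-1$. Using the printed version of $\wh\pi_n$ multiplies $Z_n^2(\alpha_0)$ by a factor that does not depend on $\alpha_0$ and tends in probability to
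\begin{equation*}
\kappa=\prod_{j=2}^p\Big(\frac{1+\lambda_j}{1-\lambda_j}\Big)^2\in(0,+\infty).
\end{equation*}
The divergence statements are unchanged, but the null limit becomes $\kappa\,\chi_1^2$. For instance, $\kappa=9$ when $p=2$ and $\lambda_2=1/2$.

\end{document}
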